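\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\lQ}{\underline{Q}}
\newcommand{\lT}{\underline{T}}
\newcommand{\lE}{\underline{\mathbb{E}}}
\newcommand{\EM}{\underline{\mathbb{E}}_{\mathcal{M}}}
\newcommand{\qlo}{\underline{q}}
\newcommand{\qup}{\overline{q}}
\newcommand{\ind}[1]{\mathbb{I}_{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

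\title{Finite-Dimensional Filters for Imprecise Continuous-Time\\ Hidden Markov Chains: A Classification under\\ Positive Priors and Positive, Informative Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the updated lower expectations of an \emph{imprecise continuous-time hidden Markov chain} can be maintained by a \emph{finite-dimensional filter}: a fixed number of real values, updated by continuous maps as observations arrive at arbitrary times. Likelihoods and initial lower probabilities are strictly positive throughout. If different states have different output distributions, discrete or continuous, we prove that an exact filter exists if and only if there are at most two states or the rate matrix is precise.

We then allow an error $\epsilon$, in the worst case over the data. Suppose that the rates are imprecise, that all lower rates are positive, and that the log-likelihoods and the constants positively span the functions on the state-space. The dimension that a continuous summary of the past requires is then at most two for two states, and of order between $\epsilon^{-1/2}$ and $\epsilon^{-1}$ for three. For four or more states, no finite dimension improves on the trivial error $1/2$, however small the imprecision.
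\end{abstract}

\section{Introduction}

A hidden Markov chain describes a system whose state cannot be seen, but which from time to time emits a noisy output. Much of its practical value comes from its \emph{filter}. The distribution of the current state can be updated one observation at a time, after which that observation can be discarded. However long the system is monitored, one number per state is all that has to be stored.

\citet{KDSb} introduced \emph{imprecise continuous-time hidden Markov chains} (ICTHMC's), in which the transition rates are only known to lie in a set, and may vary within it with time and history. They showed how to compute tight lower bounds on updated expectations. Their algorithm runs backwards through all the observations, and has to start again whenever a new one arrives. One can work forwards instead, but the object to be stored is then a convex set of distributions.

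It is natural to hope that a well-chosen set of rate matrices---intervals, say, or ellipsoids---keeps this convex set within a finite-dimensional family, or at least close to one. In this paper we determine when that happens. We assume throughout that likelihoods and initial lower probabilities are strictly positive, and obtain the following results.

\begin{enumerate}
\item If different states have different output distributions, an exact finite-dimensional filter exists only in the two obvious cases: at most two states, or a single rate matrix (Theorem~\ref{thm:exact}). This covers every set of rate matrices that the model allows, whatever its shape or smoothness.
\item If the rates are imprecise, all lower rates are positive and the outputs are \emph{rich} (Definition~\ref{def:outputs}), then the dimension needed to summarise the past up to an error $\epsilon$ is constant for two states and polynomial in $1/\epsilon$ for three. For four or more states it is infinite for every $\epsilon<1/2$ (Corollary~\ref{cor:tri}).
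\item Behind this last case lies a universality property (Theorem~\ref{thm:universal}). For example, under the same assumptions, if just one rate is imprecise, then \emph{every} credal set on the states that this rate does not involve is a limit of updated models.
\end{enumerate}

Errors are measured in the worst case over all data, and our lower bounds use observation times that lie close together. The main text explains the ideas, and the appendix contains the complete proofs.

\subsection{Related Work}

The backward algorithm of \citet{KDSb} combines the theory of imprecise continuous-time Markov chains \citep{KDSa} with inference in credal trees \citep{deCooman}. That imprecise filtering is hard to make recursive has long been recognised. The general filter of \citet{Benavoli} has to pass through the entire history. The robust filters of \citet{Cohen} and \citet{Allan} are recursive, but they propagate a function on the simplex. Finite-dimensional set-valued filters are known when only the prior is imprecise \citep{Morrell}.

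The closest negative result that we know of is due to \citet{Junges}. They construct Markov decision processes whose updated credal sets have exponentially many vertices in the number of states, and they leave open whether other encodings can do better. Our bounds concern a fixed number of states, apply to every continuous encoding, and hold for every model in the stated classes.

For precise diffusion models, non-existence theorems for finite-dimensional filters go back to \citet{Hazewinkel} and \citet{Chaleyat}. From this tradition we take the idea of producing infinitely many independent directions from the generator and the observations, and we use the rescaling by likelihoods of \citet{Clark}. The Lie-algebraic calculations themselves are not available here, because our generator is an arbitrary lower envelope and need not be differentiable. Bounding the dimension of continuous encodings by the Borsuk--Ulam theorem is a standard device \citep{DeVore}.

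\section{Preliminaries}

We fix a finite state-space $\X$ with $d$ elements, and identify real functions on $\X$ with vectors in $\R^\X$. Products, quotients, logarithms and inequalities are pointwise. Real numbers are identified with constant functions, and $\ind{x}$ is the indicator of the state $x$.

\subsection{Imprecise Continuous-Time Markov Chains}

A \emph{rate matrix} has non-negative off-diagonal entries and zero row sums. As in \citet{KDSb}, the hidden chain is specified by two non-empty sets. The first is a set $\M$ of initial distributions. The second is a bounded, convex set $\Qs$ of rate matrices that is closed under recombining the rows of its elements. Define
\[
\EM[v]:=\inf_{p\in\M}p\cdot v,\qquad [\lQ v](x):=\inf_{Q\in\Qs}[Qv](x),\qquad \lT_\tau v:=\lim_{k\to\infty}\Bigl(I+\frac{\tau}{k}\lQ\Bigr)^k v.
\]
Then $[\lT_\tau v](x)$ is the lower expectation of $v(X_{t+\tau})$ given $X_t=x$ \citep{KDSa}. Taking closed convex hulls changes none of these quantities, so we may assume that $\M$ and $\Qs$ are compact and convex.

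A \emph{transition} is an ordered pair $(x,y)$ of different states. As $Q$ ranges over $\Qs$, the entry $Q(x,y)$ ranges over an interval $[\qlo_{xy},\qup_{xy}]$. We call the transition \emph{imprecise} if $\qlo_{xy}<\qup_{xy}$, and \emph{guaranteed} if $\qlo_{xy}>0$. There is an imprecise transition unless $\Qs$ is a singleton.

\subsection{Outputs and Updated Lower Expectations}

In state $x$, an output has mass function or density $\psi(\cdot\,|\,x)$. An observed output $y$ enters only through its \emph{likelihood} $\psi(y\,|\,\cdot)\in\R^\X$, and we let $\G$ be the set of all likelihoods. We make the following assumption everywhere except in Remark~\ref{rem:conj}.

\medskip\noindent\textbf{Standing assumption.} \emph{Every $g\in\G$ is strictly positive, and there is some $p_0>0$ such that $p\geq p_0$ for all $p\in\M$.}\medskip

A \emph{record} of length $n$ is an element $r=(\tau_1,g_1,\dots,\tau_n,g_n)$ of $\Rec_n:=(\R_{>0}\times\G)^n$. Here $\tau_i$ is the \emph{gap} of time that precedes observation $i$, and $g_i$ is its likelihood. The sum of the gaps is the \emph{duration} of $r$, and $r\bar r$ denotes $r$ followed by $\bar r$. Let
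\[
F_rv:=\lT_{\tau_1}\bigl(g_1\,\lT_{\tau_2}(g_2\cdots\lT_{\tau_n}(g_nv))\bigr)\qquad\text{and}\qquad G_r(v):=\EM[F_rv].
\]
We write $\lE[f\,|\,r]$ for the updated lower expectation of a function $f$ of the state at the last observation time. By \citet[Sections 4 and 5]{KDSb}, it is the unique root of the continuous, strictly decreasing function $\mu\mapsto G_r(f-\mu)$. In particular,
\begin{equation}\label{eq:sign}
\text{$\lE[v\,|\,r]$ and $G_r(v)$ have the same sign.}
\end{equation}

\begin{definition}\label{def:outputs}
The outputs are \emph{separating} if for every transition $(x,y)$ there is some $g\in\G$ with $g(x)>g(y)$. They are \emph{rich} if every element of $\R^\X$ is a constant plus a finite non-negative combination of functions $\log g$, with $g\in\G$.
\end{definition}

Outputs are separating whenever different states have different output distributions, so they may even be binary. Rich outputs are separating. One example of rich outputs is a sensor that reports the true state with a probability in $(1/d,1)$, and otherwise reports one of the other states uniformly at random. Another is a multivariate Normal output with a common non-singular covariance matrix and affinely independent means.

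\begin{remark}\label{rem:conj}
Without positivity, even the meaning of a point observation is unclear. \citet[Section 4.2]{KDSb} conjecture that, when one conditions on shrinking neighbourhoods of the point, the lower envelope of the precise limits equals the limit of the lower envelopes. This is false. Let $\X=\{1,2,3\}$ and $\M=\{p:p(2)^2\leq p(1)p(3)\}$, and observe at time zero an output on $[-1,1]$ with densities $\frac32y^2$, $|y|$ and $\frac12$. The event $(-\delta,\delta)$ has likelihood $(\delta^3,\delta^2,\delta)$, so conditioning on it maps $\M$ onto itself. The upper probability of state $2$ therefore remains $1/3$. For each fixed $p\in\M$, however, the updated probability of state $2$ tends to zero with $\delta$, because either $p(3)>0$ or $p(2)=0$.
\end{remark}

\section{Filters and Summaries}

Since one real number can encode arbitrarily many others, dimension is only meaningful under some regularity condition. We ask for continuity of the stored values, and for nothing else.

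\begin{definition}
An \emph{$m$-dimensional filter with error $\epsilon\geq0$} stores a vector $\sigma_n\in\R^m$ after $n$ observations. The vector $\sigma_0$ is fixed, and $\sigma_n$ is a continuous function of $(\sigma_{n-1},\tau_n,g_n)$, which may depend on $n$. For every record $r$ of length $n$ and every $f\colon\X\to[0,1]$, some fixed function of $(n,\sigma_n,f)$ must be within $\epsilon$ of $\lE[f\,|\,r]$. The filter is \emph{exact} if $\epsilon=0$.
\end{definition}

Error $1/2$ is achieved by always answering $1/2$. Our lower bounds will apply even when the stored vector may be computed with access to the whole past.

\begin{definition}
An \emph{$\epsilon$-summary of dimension $m$} on $\Rec_n$ is a continuous map $\sigma\colon\Rec_n\to\R^m$ such that $\sigma(r)=\sigma(r')$ implies
\[
\bigl|\lE[f\,|\,r\bar r]-\lE[f\,|\,r'\bar r]\bigr|\leq2\epsilon
\]
for every $f\colon\X\to[0,1]$ and every, possibly empty, record $\bar r$. We let $D(\epsilon)$ be the smallest $m$ for which such a summary exists for all $n$, with $D(\epsilon):=\infty$ if there is none.
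\end{definition}

The vector stored by a filter with error $\epsilon$ is an $\epsilon$-summary. Such a filter therefore has dimension at least $D(\epsilon)$.

\section{Exact Filters}\label{sec:exact}

\begin{theorem}\label{thm:exact}
Consider an ICTHMC that satisfies the standing assumption and has separating outputs. The following are equivalent:
\begin{enumerate}
\item[(i)] it has an exact finite-dimensional filter;
\item[(ii)] $\sup_{\epsilon>0}D(\epsilon)<\infty$;
\item[(iii)] $d\leq2$, or $\Qs$ is a singleton.
\end{enumerate}
\end{theorem}

Thus imprecision in the prior never rules out an exact filter, whereas with three or more states any imprecision in the rates does.

The proof examines how the updated model responds to a small change in one gap. This response is given by $\lQ$, rescaled by the product of the earlier likelihoods. Under extreme rescalings it approaches a function with a corner, whose size is proportional to the full width $\qup_{xz}-\qlo_{xz}$ of an imprecise rate. In a finite-dimensional space of functions, a corner cannot appear only in the limit. So if the responses spanned such a space, $\lQ$ would need to have corners of nearly this size in many places. Its concavity leaves no room for them.

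This argument varies the observation times. The next result shows that the outputs themselves can be almost incompressible, even for Normal distributions, where independent samples would have a one-dimensional sufficient statistic.

\begin{proposition}\label{prop:normal}
Suppose that $d\geq3$, that $\Qs$ is not a singleton, and that the outputs are univariate Normal with a common variance and pairwise different means. For every $n\geq2$ there is some $\tau^*>0$ with the following property. If all $n$ gaps equal a fixed $\tau<\tau^*$, then any continuous statistic of the $n$ outputs that determines $\lE[\,\cdot\,|\,r]$ has dimension at least $n-1$.
\end{proposition}

\section{Approximate Filters}\label{sec:approx}

\subsection{Which Updated Models Can Occur?}

An \emph{imprecise cycle} is a simple directed cycle of guaranteed transitions, at least one of which is imprecise. Observations can suggest that the chain has either gone round such a cycle many times, or has rested elsewhere. Each round multiplies the imprecision in the odds between these explanations. That observations can keep explanations apart in an irreducible chain is familiar from the example of \citet{Kaijser}. Here it allows the data to shape the updated model almost at will.

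\begin{theorem}\label{thm:universal}
Suppose that the outputs are rich and that $x$ lies on an imprecise cycle. Let $A$ be a non-empty set of states off this cycle, such that $(x,y)$ is guaranteed for all $y\in A$. For every non-empty compact set $\mathcal K$ of distributions on $A$, there are records $r_k$, with durations tending to zero, such that for all $f\in\R^\X$,
\begin{equation}\label{eq:universal}
\lim_{k\to\infty}\lE[f\,|\,r_k]=\min\left\{\frac{\sum_{y\in A}p(y)q_yf(y)}{\sum_{y\in A}p(y)q_y}\;:\;p\in\mathcal K,\ q_y\in[\qlo_{xy},\qup_{xy}]\text{ for all }y\in A\right\}.
\end{equation}
\end{theorem}

The right-hand side is the lower expectation for $\mathcal K$, widened by the imprecision of a single jump. If the rates from $x$ to $A$ are precise, we obtain every credal set on $A$. In all cases we obtain the vacuous one.

\subsection{Four or More States}

The same mechanism lets a record store arbitrarily many independent values, any one of which can be retrieved by later observations.

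\begin{theorem}\label{thm:four}
Suppose that the outputs are rich. Suppose also that there is an imprecise cycle from which two different states off the cycle can be reached by guaranteed transitions. Then $D(\epsilon)=\infty$ for every $\epsilon<1/2$.
\end{theorem}

This includes, for instance, every birth-death chain with at least four states in which the transitions between neighbours are guaranteed and at least one is imprecise. It also includes chains in which all transitions are guaranteed, although positive rates are the classical condition for a filter to forget its past \citep{Atar}. There is no conflict, because forgetting takes time and the records in the proof can have arbitrarily short duration.

\subsection{Three States}

With three states, a cycle leaves at most one state free and the construction breaks down. The obstacle is real. If all transitions are guaranteed, then the even and odd terms in the determinant of any three updated distributions stay within a constant factor of each other, whatever the data. This limits the shape of the updated model enough to summarise it.

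\begin{theorem}\label{thm:three}
Suppose that $d=3$ and that every transition is guaranteed. Then $D(\epsilon)=O(\epsilon^{-1})$ as $\epsilon\to0$. If moreover the outputs are rich and $\Qs$ is not a singleton, then $D(\epsilon)=\Omega(\epsilon^{-1/2})$. The constants depend only on the model.
\end{theorem}

The upper bound provides a summary, and we do not claim that it can be updated recursively. Combining the results gives the following trichotomy.

\begin{corollary}\label{cor:tri}
Consider an ICTHMC that satisfies the standing assumption and has rich outputs. Suppose that every transition is guaranteed and that $\Qs$ is not a singleton.
\begin{enumerate}
\item[(i)] If $d=2$, there is an exact filter of dimension two.
\item[(ii)] If $d=3$, then $D(\epsilon)$ is $\Omega(\epsilon^{-1/2})$ and $O(\epsilon^{-1})$.
\item[(iii)] If $d\geq4$, then $D(\epsilon)=\infty$ for every $\epsilon<1/2$.
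\end{enumerate}
\end{corollary}

\section{Conclusions and Future Work}

For positive priors and positive, separating outputs, we have identified the ICTHMC's that admit an exact finite-dimensional filter. Beyond two states there are none with imprecise rates, so the growing storage of the backward algorithm cannot be avoided by a different continuous representation or a differently shaped set of rates. With rich outputs, positive lower rates and at least four states, the same holds for every non-trivial worst-case accuracy. A filter of bounded dimension must then restrict the data or weaken its guarantee.

Several questions remain. For three states, we do not know the exact order of $D(\epsilon)$, nor whether finite-dimensional \emph{recursive} approximation is possible. We have not classified exact filters for a single gap that is fixed independently of $n$. Finally, the records behind Theorem~\ref{thm:four} are highly atypical, and it would be useful to know the dimension needed for a small \emph{expected} error under frequent sampling.

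\appendix

\section{Extended Preliminaries}

We use the maximum norm, and write $\Sph_N:=\{\xi\in\R^N:\norm\xi=1\}$. The Borsuk--Ulam theorem says that every continuous map $\Sph_N\to\R^m$ with $m<N$ takes the same value at some pair $\xi,-\xi$.

The operator $\lT_\tau$ is monotone, superadditive, non-negatively homogeneous and non-expansive. It preserves constants and satisfies $\frac{\mathrm d}{\mathrm d\tau}\lT_\tau v=\lQ\,\lT_\tau v$ \citep{KDSa}. Since $\lQ$ is Lipschitz,
\begin{equation}\label{eq:euler}
\lT_\tau v=v+\tau\lQ v+O(\tau^2\norm v).
\end{equation}
The maps $F_r$ and $G_r$ are therefore monotone, superadditive and non-negatively homogeneous, and they are jointly continuous in $r\in\Rec_n$ and $v$. Also $G_r(v)>0$ for strictly positive $v$. The root of a strictly monotone, jointly continuous function depends continuously on the parameters, so $\lE[f\,|\,r]$ is continuous in $r$.

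We need two facts from convex analysis \citep[Sections 23 and 25]{Rockafellar}. A finite concave function on $\R^\X$ is differentiable on a dense set. And if $h(w)=\max_{k\in K}k\cdot w$ for a compact convex set $K$, then for fixed $w$,
\begin{equation}\label{eq:danskin}
h(w+e)=h(w)+\max\{k\cdot e:k\in K,\ k\cdot w=h(w)\}+o(\norm e).
\end{equation}

\section{A Globally Required Lemma}

\begin{lemma}\label{lem:antipodes}
Let $\xi\mapsto r_\xi$ be a continuous map from $\Sph_N$ to $\Rec_n$.
\begin{enumerate}
\item[(a)] Suppose that for every $\xi$ there are a record $\bar r$ and a function $f\colon\X\to[0,1]$ such that $|\lE[f\,|\,r_\xi\bar r]-\lE[f\,|\,r_{-\xi}\bar r]|>2\epsilon$. Then $D(\epsilon)\geq N$.
\item[(b)] If $\lE[\,\cdot\,|\,r_\xi]\neq\lE[\,\cdot\,|\,r_{-\xi}]$ for every $\xi$, then $D(\epsilon)\geq N$ for some $\epsilon>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply the Borsuk--Ulam theorem to $\xi\mapsto\sigma(r_\xi)$, where $\sigma$ is any $\epsilon$-summary. For (b), the supremum of $|\lE[f\,|\,r_\xi]-\lE[f\,|\,r_{-\xi}]|$ over all $f\colon\X\to[0,1]$ is positive and lower semicontinuous in $\xi$. It therefore has a positive minimum, and (a) applies.
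\end{proof}

\section{Proofs of the Results in Section~\ref{sec:exact}}

Let $V$ be the set of all $v$ at which $\EM$ vanishes and is differentiable, and let $p_v\in\M$ be the gradient at $v$. Because $\EM[v+c]=\EM[v]+c$ for constants $c$, the set $V$ is dense in the zero set of $\EM$. For strictly positive $\gamma\in\R^\X$, define $\Psi_\gamma\colon V\to\R$ by
\[
\Psi_\gamma(v):=p_v\cdot\bigl(\gamma\,\lQ(v/\gamma)\bigr).
\]
This function is unchanged when $\gamma$ is multiplied by a positive number.

For $r\in\Rec_n$, put $\pi_0:=1$ and $\pi_i:=g_1\cdots g_i$. Let $\mu_r(v)\in[\min v,\max v]$ be the root of the strictly decreasing function $\mu\mapsto G_r((v-\mu)/\pi_n)$. By~\eqref{eq:sign}, two records with proportional $\pi_n$ and the same updated lower expectation have the same $\mu_r$.

\begin{lemma}\label{lem:expansion}
Fix $n$ and $v\in V$. As the duration $t$ of $r\in\Rec_n$ tends to zero,
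\[
\mu_r(v)=\sum_{i=1}^n\tau_i\Psi_{\pi_{i-1}}(v)+o(t),
\]
uniformly over likelihoods in any compact set of strictly positive functions.
\end{lemma}
\begin{proof}
The map $w\mapsto F_r(w/\pi_n)$ is the composition of the maps $w\mapsto\pi_{i-1}\lT_{\tau_i}(w/\pi_{i-1})$. So~\eqref{eq:euler} gives
\[
F_r(w/\pi_n)=w+\sum_{i=1}^n\tau_i\,\pi_{i-1}\lQ(w/\pi_{i-1})+O(t^2\norm w).
\]
Take $w=v-\mu_r(v)$ and apply $\EM$. Since $\EM[v]=0$, we first find that $\mu_r(v)=O(t)$. Substituting this back gives
\[
\mu_r(v)=\EM\Bigl[v+\sum_{i=1}^n\tau_i\,\pi_{i-1}\lQ(v/\pi_{i-1})\Bigr]+O(t^2),
\]
and the claim follows from differentiability at $v$.
\end{proof}

\begin{lemma}\label{lem:span}
Let $d\geq3$, and let $\beta,g\in\R^\X$ be strictly positive. Suppose that $g$ has pairwise different values, and that $g(y)>g(y')$ for some imprecise transition $(y,y')$. Then the functions $\Psi_{\beta g^k}$, $k\geq1$, span an infinite-dimensional space.
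\end{lemma}
\begin{proof}
Let $x^*$ be the state at which $g$ is largest. Rescale so that $g(x^*)=\beta(x^*)=1$, and put $\gamma_k:=\beta g^k$. Then $\gamma_k\to\ind{x^*}$. Let $(x,z)$ be an imprecise transition that maximises $\lambda:=g(x)/g(z)$. Then $\lambda>1$ and $z\neq x^*$. Write $\Delta:=\qup_{xz}-\qlo_{xz}$.

For $w\in\R^\X$, let
\[
\mathcal F(w):=\{Q\in\Qs:Qw=\lQ w\}\qquad\text{and}\qquad J(w):=\{Q(x,z):Q\in\mathcal F(w)\}.
\]
Since rows can be recombined, $J(w)$ is a non-empty compact subinterval of $[\qlo_{xz},\qup_{xz}]$. Call $w$ \emph{sharp} if $J(w)$ has length at least $2\Delta/3$. The set of sharp functions is closed, by compactness of $\Qs$, and is invariant under adding constants. If $Q\in\mathcal F(w)$ and $Q'\in\mathcal F(w+h\ind z)$, then adding the two optimality inequalities gives $hQ'(x,z)\leq hQ(x,z)$. Hence
\begin{equation}\label{eq:sharp}
\text{for $h\neq0$, the functions $w$ and $w+h\ind z$ are not both sharp.}
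\end{equation}

Let $U:=\R^{\X\setminus\{x^*,z\}}$, which is non-trivial because $d\geq3$. Each $u\in U$ has a unique extension $\hat u\in\R^\X$ with $\hat u(z)=0$ and $\EM[\hat u]=0$, and $\hat u$ is continuous in $u$. This is because $\EM$ increases in each coordinate with slope between $p_0$ and $1$.

\emph{Step 1: for some $u\in U$, the function $\hat u/\gamma_k$ is not sharp for infinitely many $k$.}
Suppose otherwise. Then the increasing closed sets
\[
C_l:=\{u\in U:\hat u/\gamma_k\text{ is sharp for all }k\geq l\}
\]
cover $U$. By Baire's theorem, the union of their interiors is open and dense. Multiplication by $g$ is a homeomorphism of $U$, so there is a strictly positive $u$ such that both $u$ and $gu$ lie in the interior of some $C_l$.

We have $g\hat u\leq\hat u$, strictly outside $\{x^*,z\}$, and so $\EM[g\hat u]<0$. Define $h_k$ by
\[
\EM\bigl[g\hat u-h_k\gamma_{k+1}(1-\ind z)\bigr]=0.
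\]
Then $0<|h_k|\leq|\EM[g\hat u]|/p_0$. The function in brackets vanishes at $z$, so it equals $\hat u_k$ for some $u_k\in U$. Since $\gamma_{k+1}\to\ind{x^*}$, we have $u_k\to gu$. For large $k$, therefore, both $\hat u/\gamma_k$ and
\[
\hat u_k/\gamma_{k+1}=\hat u/\gamma_k+h_k\ind z-h_k
\]
are sharp. This contradicts~\eqref{eq:sharp}.

\emph{Step 2: a sequence of remainders.}
Take $u$ as in Step 1, and put $w_k:=\hat u/\gamma_k$. Along a subsequence, either $\min J(w_k)\geq\qlo_{xz}+\Delta/6$ for all $k$, or $\max J(w_k)\leq\qup_{xz}-\Delta/6$ for all $k$. Set $\varsigma:=1$ in the first case and $\varsigma:=-1$ in the second. Choose $Q_k\in\mathcal F(w_k)$ to minimise $\varsigma Q_k(x,z)$, and pass to a further subsequence on which $Q_k\to Q_*\in\Qs$. Then
\begin{equation}\label{eq:room}
\max_{Q\in\Qs}\varsigma\,(Q_*-Q)(x,z)\geq\Delta/6.
\end{equation}

Let $a_k(y,y'):=\lambda^{-k}\gamma_k(y)/\gamma_k(y')$ if $y=y'$ or if $(y,y')$ is imprecise, and let $a_k(y,y'):=0$ otherwise. By the choice of $\lambda$, these matrices converge to some $a_*$. The non-zero entries of $a_*$ are at the imprecise transitions with $g(y)/g(y')=\lambda$. In particular, column $x^*$ of $a_*$ is zero. Because the values of $g$ are different, $a_*(x,z)>0$ is the only non-zero entry in row $x$, and also in column $z$.

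For $v\in V$, define
\begin{equation}\label{eq:remainder}
R_k(v):=\sum_yp_v(y)\max_{Q\in\Qs}\sum_{y'}(Q_k-Q)(y,y')\,a_k(y,y')\,v(y').
\end{equation}
Each maximum is non-negative. Moreover, $R_k$ converges pointwise to the function $R_*$ that is defined in the same way from $Q_*$ and $a_*$. Since $Q_k-Q$ vanishes at every transition that is not imprecise,
\[
R_k(v)=\lambda^{-k}\Bigl(p_v\cdot\bigl(\gamma_kQ_k(v/\gamma_k)\bigr)-\Psi_{\gamma_k}(v)\Bigr).
\]
The first term lies in the span of the $d^2$ functions $v\mapsto p_v(y)v(y')$. So it suffices to show that the $R_k$ span an infinite-dimensional space.

\emph{Step 3: a corner appears in the limit.}
Choose $e_j$ so that $\EM[\hat u+\varsigma j^{-1}\ind z+e_j\ind{x^*}]=0$. Then $|e_j|\leq1/(p_0j)$. By density, there are $v_j\in V$ with
\[
v_j=\hat u+\varsigma j^{-1}\ind z+e_j\ind{x^*}+O(j^{-2}).
\]
For $R\colon V\to\R$, let $\mathcal N(R):=\limsup_{j\to\infty}j\,|R(v_j)|$.

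Fix $k$. At $v=\hat u$, each maximum in~\eqref{eq:remainder} is zero, and is attained exactly by the corresponding rows of the matrices in $\mathcal F(w_k)$. By~\eqref{eq:danskin}, its value at $v_j$ is
\[
\max_{Q\in\mathcal F(w_k)}\Bigl(\varsigma j^{-1}(Q_k-Q)(y,z)\,a_k(y,z)+e_j\,(Q_k-Q)(y,x^*)\,a_k(y,x^*)\Bigr)+o(1/j).
\]
For $y=x$, the first term is non-positive by the choice of $Q_k$. Every other term contains an entry of $a_k$ that tends to zero with $k$. Hence $\mathcal N(R_k)$ is finite and tends to zero. On the other hand, keeping only row $x$ in $R_*$ and using~\eqref{eq:room}, we obtain
\[
\mathcal N(R_*)\geq p_0\,a_*(x,z)\,\Delta/6>0.
\]
If the span of the $R_k$ were finite-dimensional, it would contain the pointwise limit $R_*$, and the seminorm $\mathcal N$ would be continuous on it for pointwise convergence. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
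An exact filter provides an $\epsilon$-summary for every $\epsilon$, so (i) implies (ii).

We next show that (iii) implies (i). If $\Qs=\{Q\}$, store the matrix of the linear map $F_r$, and update it by multiplying on the right with $e^{\tau Q}\operatorname{diag}(g)$. If $d\leq2$, store the updated lower and upper probability of one state. These determine $\lE[\,\cdot\,|\,r]$. By~\eqref{eq:sign}, the lower expectation of $f$ after a further observation $(\tau,g)$ is the root of $\mu\mapsto\lE[\lT_\tau(g(f-\mu))\,|\,r]$. This root is continuous in $\tau$, $g$ and the two stored values.

Finally, suppose that (iii) fails. We first find a product $g$ of likelihoods to which Lemma~\ref{lem:span} applies. If $g'$ and $g''$ are strictly positive and $k$ is large, then $g'(g'')^k$ distinguishes every pair of states that either factor distinguishes. It also orders the pairs that $g''$ distinguishes in the same way as $g''$. Apply this once for each transition $(y,y')$, with a likelihood $g''$ such that $g''(y)>g''(y')$, and treat an imprecise transition last. This produces $g$.

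Fix $N$, and repeat the string of likelihoods whose product is $g$ sufficiently often. By Lemma~\ref{lem:span}, we obtain $g_1,\dots,g_n$ and a set $B\subseteq\{1,\dots,n\}$ of size $N$ such that the $\Psi_{\pi_{i-1}}$, $i\in B$, are linearly independent. Choose $v_1,\dots,v_N\in V$ on which they remain independent.

Index the coordinates of $\xi\in\Sph_N$ by $B$, and put $\xi_i:=0$ for $i\notin B$. Let $r_\xi$ have likelihoods $g_i$ and gaps $\eta(2+\xi_i)$. By Lemma~\ref{lem:expansion}, uniformly in $\xi$,
\[
\mu_{r_\xi}(v_j)-\mu_{r_{-\xi}}(v_j)=2\eta\sum_{i\in B}\xi_i\Psi_{\pi_{i-1}}(v_j)+o(\eta).
\]
So for small $\eta>0$, we have $\mu_{r_\xi}\neq\mu_{r_{-\xi}}$ for every $\xi$. By Lemma~\ref{lem:antipodes}(b), $D(\epsilon)\geq N$ for some $\epsilon>0$. Since $N$ was arbitrary, (ii) fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Rescale the outputs to have unit variance, and let $\nu\in\R^\X$ be their mean. Parameterise them by their partial sums $s_1,\dots,s_n$, and fix $s_n=0$. Then $\pi_i$ is proportional to $\gamma(i,s_i)$, where $\gamma(i,s):=\exp(s\nu-i\nu^2/2)$. In particular, $\pi_n$ is fixed up to a scalar.

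For each $i\in\{1,\dots,n-1\}$, Lemma~\ref{lem:span} applies with $\beta=\gamma(i,0)$ and with $g=e^{\nu}$ or $g=e^{-\nu}$. Hence the functions $\Psi_{\gamma(i,s)}$, $s\in\R$, span an infinite-dimensional space. Choose a countable $V_0\subseteq V$ on which all these spaces remain infinite-dimensional.

For each $v$, the map $s\mapsto\Psi_{\gamma(i,s)}(v)$ is locally Lipschitz. So for almost every $s$ it is differentiable for all $v\in V_0$ at once. The derivatives also span an infinite-dimensional space of functions on $V_0$. Indeed, if their span had dimension $l$, integration would show that the $\Psi_{\gamma(i,s)}$ have rank at most $l+1$ on every finite subset of $V_0$.

We can therefore successively choose $s_1^0,\dots,s_{n-1}^0$ at which the respective derivatives are linearly independent, and then $v_1,\dots,v_{n-1}\in V_0$ on which they remain so. The continuous map
\[
\Theta(s):=\Bigl(\sum_{i=1}^{n-1}\Psi_{\gamma(i,s_i)}(v_j)\Bigr)_{j=1}^{n-1}
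\]
is differentiable at $s^0$, with an invertible derivative. For a small fixed $\delta>0$, the vector $\Theta(s^0+\delta\xi)-\Theta(s^0-\delta\xi)$ is thus bounded away from zero on $\Sph_{n-1}$. By Lemma~\ref{lem:expansion}, for all sufficiently small common gaps $\tau$, the outputs with partial sums $s^0+\delta\xi$ and $s^0-\delta\xi$ give different updated lower expectations for every $\xi$. The Borsuk--Ulam theorem completes the proof.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:approx}}

\subsection{Records as Programs}

We regard $F_r$ as a program that acts on the $d$ values of $v$, with the last observation acting first. Let $\Xi$ be a compact parameter space. Consider a family $(\Phi_\xi)_{\xi\in\Xi}$ of non-negatively homogeneous maps $\R^\X\to\R^\X$ with a common Lipschitz constant. We call it \emph{realisable} if, for every $\delta>0$, there are a number $c>0$ and a continuous family of records $r_\xi$, of a common length and of duration less than $\delta$, such that
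\[
\norm{cF_{r_\xi}v-\Phi_\xi v}\leq\delta\norm v\qquad\text{for all $v$ and $\xi$.}
\]
By concatenating records, we see that compositions of realisable families are realisable. Uniform limits on the unit ball are realisable too, provided that they have a common Lipschitz constant.

Suppose that a realisable family has the form $\Phi_\xi v=s_\xi(v)\ind x$. Then $\EM[\Phi_\xi v]$ has the sign of $s_\xi(v)$, and has absolute value at least $p_0|s_\xi(v)|$. By~\eqref{eq:sign}, for any $\delta>0$ we can therefore choose the records so that
\begin{equation}\label{eq:readout}
\text{$\lE[v\,|\,r_\xi]$ has the sign of $s_\xi(v)$ whenever $|s_\xi(v)|>\delta\norm v$.}
\end{equation}

Write $\phi_{xy}(s):=\min\{\qlo_{xy}s,\qup_{xy}s\}$.

\begin{lemma}\label{lem:instructions}
Suppose that the outputs are rich.
\begin{enumerate}
\item[(a)] \emph{Erasing} a state $x$, that is, replacing $v(x)$ by zero, is realisable.
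\item[(b)] For any transition $(x,y)$ and any continuous $c\colon\Xi\to\R_{>0}$, \emph{adding} $c(\xi)\phi_{xy}(v(y))$ to $v(x)$ is realisable.
\item[(c)] There is some $C_0\geq1$ with the following property. For every strictly positive $\gamma$ there is a product $\pi$ of likelihoods such that every ratio $\pi(x)/\pi(y)$ is within a factor $C_0$ of $\gamma(x)/\gamma(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply richness to the functions $\pm\ind x$. This gives finitely many likelihoods $g_1,\dots,g_l$ such that every $w$ equals a constant plus $\sum_ic_i\log g_i$, with $c_i\geq0$. Taking $w=\log\gamma$ and rounding the $c_i$ to integers proves (c).

Now fix $w$, and consider the coefficients of both $w$ and $-w$. By Dirichlet's simultaneous approximation theorem, there is a sequence of integers $k\to\infty$ along which the distances from their $k$-fold multiples to the integers all tend to zero. Along this sequence, $e^{kw}$ and $e^{-kw}$ are scalar multiples of products of likelihoods, up to pointwise factors $1+o(1)$. Multiplication by a product of likelihoods is realisable, by letting the gaps tend to zero. Taking $w=-\ind x$ proves (a).

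For (b), take $w=\ind x-\ind y$, $\gamma=e^{kw}$ and $\tau=c(\xi)e^{-2k}$. Place the gap $\tau$ between the two strings of likelihoods that approximate $\gamma$ and $1/\gamma$, and let all other gaps tend to zero. Apart from a scalar, and pointwise factors $1+o(1)$ applied before and after it, the resulting map is
\[
v\mapsto\gamma\,\lT_\tau(v/\gamma)=v+\tau\gamma\,\lQ(v/\gamma)+O(\tau^2e^{2k}\norm v),
\]
by~\eqref{eq:euler}. The error term tends to zero. The coefficient $\tau\gamma(x')/\gamma(y')$ equals $c(\xi)$ if $(x',y')=(x,y)$, and tends to zero otherwise. The map therefore converges to $v\mapsto v+c(\xi)\phi_{xy}(v(y))\ind x$, uniformly in $\xi$ and on the unit ball.
\end{proof}

By \emph{copying along} a transition $(x,y)$ we mean erasing $x$, and then adding a positive multiple of $\phi_{xy}(v(y))$ to $v(x)$.

\begin{lemma}\label{lem:amplifier}
Suppose that the outputs are rich and that $x$ lies on an imprecise cycle. There is some $\kappa_0>1$ such that, for every $c>0$, the following map is realisable: replace $v(x)$ by $c\min\{v(x),\kappa_0v(x)\}$, erase the other states on the cycle, and leave the remaining values unchanged. The same holds with $\min\{v(x),0\}$ as the new value at $x$.
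\end{lemma}
\begin{proof}
Let the cycle be $x=x_0,x_1,\dots,x_l=x$. Copy along $(x_{l-1},x_l),\dots,(x_0,x_1)$, in this order, and then erase $x_1,\dots,x_{l-1}$. Up to a constant of our choice, a positive $v(x)$ is multiplied by the product of the lower rates on the cycle, and a negative one by the product of the upper rates. Let $\kappa_0>1$ be the ratio of the second product to the first. For the last claim, iterate the map with $c=1/\kappa_0$ and take the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
First let $\mathcal K=\{p_1,\dots,p_N\}$ consist of strictly positive distributions on $A$. Choose $\theta>0$ smaller than all their values, and put $m_j:=\theta^jp_j$ for $j\leq N$ and $m_{N+1}:=0$. Then $m_j-m_{j+1}$ is strictly positive on $A$.

Consider the following program. Erase $x$. For $j=1,\dots,N$, add
\[
\sum_{y\in A}(m_j-m_{j+1})(y)\,\phi_{xy}(v(y))
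\]
to $v(x)$ and then, if $j<N$, replace $v(x)$ by $\min\{v(x),0\}$. Finally, erase all states other than $x$. By Lemmas~\ref{lem:instructions} and~\ref{lem:amplifier}, this is realisable. The final value at $x$ is the smallest tail sum of the added terms, which is
\[
s(v)=\min_{1\leq j\leq N}\theta^j\sum_{y\in A}p_j(y)\,\phi_{xy}(v(y)).
\]
If $\mu^*$ denotes the right-hand side of~\eqref{eq:universal}, then $s(f-\mu)$ is positive for $\mu<\mu^*$ and negative for $\mu>\mu^*$. So~\eqref{eq:readout}, with $\delta\to0$, gives~\eqref{eq:universal}. The convergence is uniform over $\norm f\leq1$, because lower expectations are $1$-Lipschitz.

A general $\mathcal K$ is a Hausdorff limit of such finite sets. The denominators in~\eqref{eq:universal} are at least $\min_{y\in A}\qlo_{xy}>0$, so the right-hand side is continuous under such limits, uniformly over $\norm f\leq1$. A diagonal sequence of records completes the proof.
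\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Choose a guaranteed transition $(x,a)$ from the cycle to a state off it. Choose a second state $b\neq a$ off the cycle, and a simple path of guaranteed transitions from $x$ to $b$.

Fix $\epsilon<1/2$ and $N$, and choose $\alpha>0$ with $1-2\alpha>2\epsilon$. Put $M:=8C_0(1-\alpha)/\alpha$, and let $\kappa\geq M^8$ be a power of $\kappa_0$. For $\xi\in\Sph_N$, let $c_i:=M^{4i+\xi_i}$.

\emph{Storing $\xi$.} We describe a program by its action on functions with $v(a)=-1$ and $v(b)>0$. For $i=1,\dots,N$, subtract $c_i$ from $v(x)$, and then replace $v(x)$ by $\min\{v(x),\kappa v(x)\}$. After these $N$ rounds, add $v(b)$ to $v(x)$ and erase all other states. Call the result $s_\xi(v)\ind x$.

This program is realisable. The subtraction is the addition of $c_i\phi_{xa}(v(a))/\qup_{xa}$, and the replacement is an iterate of the map in Lemma~\ref{lem:amplifier}. Neither changes $v(a)$ or $v(b)$. For the final addition, we copy backwards along the path from $x$ to $b$, except that on the transition out of $x$ we add without erasing, with a suitable constant.

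\emph{Retrieving $\xi_j$.} Put $K_j:=\kappa^{N-j+1}$. Call $v$ a \emph{$j$-query} if
\[
v(a)=-1,\qquad v(x)=\omega M^{4j},\qquad v(b)=\omega'K_jM^{4j-1},\qquad\text{with }\omega,\omega'\in[4/M,M/4].
\]
Let $v$ be a $j$-query, and suppose first that $\xi_j=1$. The value at $x$ never increases during the rounds. After subtraction $j$ it is at most $\frac14M^{4j+1}-M^{4j+1}\leq-M^{4j}$, so after round $N$ it is at most $-K_jM^{4j}$. Since $v(b)\leq\frac14K_jM^{4j}$, we get $s_\xi(v)\leq-1$.

Suppose instead that $\xi_j=-1$. Then $\sum_{i\leq j}c_i\leq2M^{4j-1}<v(x)$, so the value at $x$ is still positive after round $j$. Each round is monotone, so after round $N$ this value is at least
\[
-\sum_{i>j}K_iM^{4i+1}\geq-K_jM^{4j+1}\sum_{l\geq1}M^{-4l}\geq-2K_jM^{4j-3}.
\]
Since $v(b)\geq4K_jM^{4j-2}$, we get $s_\xi(v)\geq1$.

\emph{Posing the query through observations.} Let $f:=1-\ind a$. For each $j$, apply Lemma~\ref{lem:instructions}(c) to a function with values $1$, $M^{4j}$ and $K_jM^{4j-1}$ at $a$, $x$ and $b$. Let $\bar r_j$ consist of the resulting likelihoods, with very small gaps. By the choice of $M$, which leaves a factor two to spare, $F_{\bar r_j}(f-\mu)$ is a positive multiple of a $j$-query for both $\mu=\alpha$ and $\mu=1-\alpha$.

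Choose the records $r_\xi$ so that~\eqref{eq:readout} applies to these $2N$ queries whenever $|s_\xi(v)|\geq1$. Given $\xi\in\Sph_N$, there is some $j$ with $\xi_j=1$, after exchanging $\xi$ and $-\xi$ if necessary. Since $G_{r\bar r}=G_r\circ F_{\bar r}$, it follows from~\eqref{eq:sign} that
\[
\lE[f\,|\,r_\xi\bar r_j]<\alpha\qquad\text{and}\qquad\lE[f\,|\,r_{-\xi}\bar r_j]>1-\alpha.
\]
By Lemma~\ref{lem:antipodes}(a), $D(\epsilon)\geq N$, and $N$ was arbitrary.
\end{proof}

\subsection{Three States}

A \emph{trajectory} for a record $r$ is a row vector $\rho$ that starts in $\M$ and evolves as follows. During the gaps it satisfies $\dot\rho=\rho Q(t)$, for some piecewise constant $Q(t)\in\Qs$. At observation $i$ it is multiplied pointwise by $g_i$. Let $\mathcal P_r$ be the closure of the set of final values of the trajectories. This is a compact set of strictly positive vectors, and
\begin{equation}\label{eq:traj}
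G_r(v)=\min_{\rho\in\mathcal P_r}\rho\cdot v.
\end{equation}
Indeed, for large $k$, the vector $(I+\frac\tau k\lQ)^kv$ is the minimum of $\prod_{j=1}^k(I+\frac\tau kQ_j)v$ over $Q_1,\dots,Q_k\in\Qs$. This minimum is attained in all coordinates at once, because rows can be recombined. Each such product differs from $\prod_je^{\tau Q_j/k}$ by $O(1/k)$, which gives~\eqref{eq:traj}.

Now let $d=3$. For vectors $\rho^1,\rho^2,\rho^3$, let $\mathsf E$ and $\mathsf O$ be the sums of the monomials $\rho^1(x_1)\rho^2(x_2)\rho^3(x_3)$ over the even and the odd permutations $(x_1,x_2,x_3)$ of $\X$. This pair is known as the bideterminant \citep{Gondran}.

\begin{lemma}\label{lem:parity}
Suppose that $d=3$ and that every transition is guaranteed. There is some $C\geq1$ such that $\mathsf E\leq C\mathsf O$ and $\mathsf O\leq C\mathsf E$, for every record $r$ and all $\rho^1,\rho^2,\rho^3\in\mathcal P_r$.
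\end{lemma}
\begin{proof}
Let $q>0$ be the smallest lower rate, and let $\Lambda$ bound the absolute values of all entries of the matrices in $\Qs$. By continuity and symmetry, it suffices to bound $R:=\mathsf E/\mathsf O$ along three trajectories, which may use different rate matrices. Initially $R\leq p_0^{-3}$. An observation multiplies $\mathsf E$ and $\mathsf O$ by the same number.

Let $\mathsf N$ be the sum of the $18$ monomials $\rho^1(x_1)\rho^2(x_2)\rho^3(x_3)$ in which exactly two of the states coincide. Each of them arises, by changing one state, from exactly one even and exactly one odd permutation. During a gap, the off-diagonal rates therefore contribute between $q\mathsf N$ and $\Lambda\mathsf N$ to each of $\dot{\mathsf E}$ and $\dot{\mathsf O}$. Including the diagonal rates, we get
\[
\dot{\mathsf E}\leq\Lambda\mathsf N\qquad\text{and}\qquad\dot{\mathsf O}\geq q\mathsf N-3\Lambda\mathsf O.
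\]
An even and an odd permutation agree in exactly one position $k$, say with state $y$. Writing $i,j$ for the other positions and $x,z$ for the other states, the product of their monomials is
\[
\bigl(\rho^k(y)\rho^i(x)\rho^j(x)\bigr)\bigl(\rho^k(y)\rho^i(z)\rho^j(z)\bigr).
\]
The nine pairs of permutations give nine different terms of $\mathsf N^2$. Hence $\mathsf E\mathsf O\leq\mathsf N^2$, or equivalently $\mathsf N/\mathsf O\geq\sqrt R$. Whenever $R\geq(6\Lambda/q)^2$, it follows that
\[
\frac{\mathrm d}{\mathrm dt}\log R\leq3\Lambda-\Bigl(q-\frac\Lambda R\Bigr)\frac{\mathsf N}{\mathsf O}\leq3\Lambda-\frac q2\sqrt R\leq0.
\]
So we can take $C:=\max\{p_0^{-3},(6\Lambda/q)^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}, upper bound]
Let $\eta:=\log(1+2\epsilon)$. For each state $a$, with other states $b$ and $c$, consider the points $(u,w)=(\rho(b),\rho(c))/\rho(a)$ for $\rho\in\mathcal P_r$. For $t\geq0$, let $h(t)$ and $H(t)$ be the minimum and the maximum of $u+tw$ over these points. This defines six functions of $t$.

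\emph{Step 1: it suffices to determine these functions within a factor $e^\eta$.}
Suppose that the functions for $r$ and $r'$ agree within this factor, and let $Sv:=\max\{v,e^\eta v\}$. We claim that $G_r(v)\geq0$ implies $G_{r'}(Sv)\geq0$.

If $v(a)<0$ and the other two values are positive, then by~\eqref{eq:traj}, $G_r(v)\geq0$ means that $v(b)\,h(v(c)/v(b))\geq-v(a)$. If $v(a)>0$ and the other two are negative, it means that $v(a)\geq-v(b)\,H(v(c)/v(b))$. The claim follows in both cases, and it is trivial if all values have the same sign. If $v$ has a zero value, apply the claim to $v+\delta$ and let $\delta\downarrow0$.

Now take any record $\bar r$ and any $f\colon\X\to[0,1]$, and let $\mu:=\lE[f\,|\,r\bar r]$. Monotonicity and homogeneity give $SF_{\bar r}v\leq F_{\bar r}Sv$ for all $v$. Also $S(f-\mu)\leq f-\mu+2\epsilon$. The claim therefore yields $G_{r'}(F_{\bar r}(f-\mu+2\epsilon))\geq0$, so $\lE[f\,|\,r'\bar r]\geq\mu-2\epsilon$. Exchanging $r$ and $r'$ gives the inequality required of an $\epsilon$-summary.

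\emph{Step 2: the shape of $h$.}
The function $h$ increases strictly from $h(0)>0$ to infinity. The function $k(t):=h(t)/t$ decreases strictly from infinity to $k(\infty)>0$. Define $t_A$ and $t_B$ by $h(t_A)=2h(0)$ and $k(t_B)=2k(\infty)$.

Let $(u_1,w_1)$ minimise $u$, let $(u_3,w_3)$ minimise $w$, and let $(u_2,w_2)$ attain $h(t)$ for a given $t>0$. Since $u_1w_3\leq u_2w_1$, Lemma~\ref{lem:parity} gives
\[
u_3w_1\leq C(u_2w_1+u_3w_2+u_1w_3)\leq2C(u_2w_1+u_3w_2).
\]
So $u_2\geq u_3/(4C)$ or $w_2\geq w_1/(4C)$. From $2u_1=h(t_A)\leq u_1+t_Aw_1$ we get $w_1\geq k(t_A)/2$. From $2t_Bw_3=h(t_B)\leq u_3+t_Bw_3$ we get $u_3\geq h(t_B)/2$. Hence, for every $t>0$, at least one of the following holds:
\begin{equation}\label{eq:ranges}
\begin{aligned}
&h(t)\in[h(0),2h(0)], &\qquad &k(t)\in[k(\infty),2k(\infty)],\\
&h(t)\in[h(t_B)/(8C),\,h(t_B)], &&k(t)\in[k(t_A)/(8C),\,k(t_A)].
\end{aligned}
\end{equation}
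The first line covers $t\leq t_A$ and $t\geq t_B$, and the second covers $t_A<t<t_B$.

\emph{Step 3: the summary.}
Store $h(0)$, $h(t_B)$, $k(\infty)$ and $k(t_A)$. For each $\alpha\in\{h(0),h(t_B)\}$ and each integer $j$ with $|j|\leq\lceil\log(8C)/\eta\rceil$, store the point at which $h$ crosses the level $\max\{\alpha e^{j\eta},h(0)e^\eta\}$. Do the same for $k$, with $\alpha\in\{k(\infty),k(t_A)\}$ and the levels $\max\{\alpha e^{j\eta},k(\infty)e^\eta\}$.

These $O(1/\epsilon)$ numbers are continuous in $r$. Indeed, $h(t)$ is the root of $\mu\mapsto G_r(\ind b+t\ind c-\mu\ind a)$, and $k(\infty)$ is the root of $\mu\mapsto G_r(\ind c-\mu\ind a)$. Each crossing point is in turn the root of a strictly monotone, jointly continuous function.

Suppose that two records, with functions $h$ and $h'$, give the same numbers. If $h(t)$ lies in one of its two ranges in~\eqref{eq:ranges}, then it lies between two of the levels, counting $h(0)$ as one, whose ratio is at most $e^\eta$. By monotonicity, $h'(t)$ lies between the same two levels. The same argument applies to $k$. So $h(t)$ and $h'(t)$ agree within a factor $e^\eta$ for all $t$.

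The functions $H$ and $H(t)/t$ are also strictly monotone. Since $H(t)\leq H(0)+t\lim_{s\to\infty}H(s)/s$, the analogue of the first line of~\eqref{eq:ranges} always holds for $H$, and the same construction applies. Doing this for each of the three states $a$ gives an $\epsilon$-summary of dimension $O(1/\epsilon)$, independently of $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}, lower bound]
Let $(x,z)$ be imprecise, let $y$ be the third state, and put $\Delta:=\qup_{xz}-\qlo_{xz}$. For $\xi\in\Sph_N$, consider the following program. For $i=1,\dots,N$, add $\phi_{zy}(v(y))/(N\qlo_{zy})$ to $v(z)$, and then add $(2+\xi_i)\phi_{xz}(v(z))/N$ to $v(x)$. Finally, erase $y$ and $z$. By Lemma~\ref{lem:instructions}, this is realisable. Its result $s_\xi(v)\ind x$ has a Lipschitz constant $L$ that is independent of $N$ and $\xi$.

For $\theta\in\{0,1/N,\dots,(N+1)/N\}$, define $v_\theta$ by
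\[
v_\theta(y):=1,\qquad v_\theta(z):=-\theta,\qquad v_\theta(x):=-\frac2N\sum_{i=1}^N\phi_{xz}(i/N-\theta).
\]
Then $\norm{v_\theta}\leq L'$ for a constant $L'$ that is independent of $N$, and
\[
s_\xi(v_\theta)=\frac1N\sum_{i=1}^N\xi_i\,\phi_{xz}(i/N-\theta)=-s_{-\xi}(v_\theta).
\]
The second difference of this function of $\theta$ at $j/N$, with step $1/N$, is $-\xi_j\Delta/N^2$. Since $|\xi_j|=1$ for some $j$, there is some $\theta$ with $|s_\xi(v_\theta)|\geq\Delta/(4N^2)$. After exchanging $\xi$ and $-\xi$ if necessary, $s_\xi(v_\theta)$ is positive. With $\mu:=\Delta/(8LN^2)$, we then have
\[
s_\xi(v_\theta-\mu)\geq\frac{\Delta}{8N^2}\qquad\text{and}\qquad s_{-\xi}(v_\theta+\mu)\leq-\frac{\Delta}{8N^2}.
\]
By~\eqref{eq:readout}, we can choose one continuous family of records such that, for every such $\xi$ and $\theta$,
\[
\lE[v_\theta\,|\,r_\xi]-\lE[v_\theta\,|\,r_{-\xi}]>2\mu.
\]
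Apply Lemma~\ref{lem:antipodes}(a) with $f=(v_\theta+L')/(2L')$. It gives $D(\epsilon)\geq N$ whenever $\epsilon\leq\Delta/(16LL'N^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tri}]
The filter in (i) was constructed in the proof of Theorem~\ref{thm:exact}, and (ii) is Theorem~\ref{thm:three}. For (iii), an imprecise transition and its reverse form an imprecise cycle. At least two states lie off this cycle, and each is reached from it by a guaranteed transition. So Theorem~\ref{thm:four} applies.
\end{proof}

\end{document}
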